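# Continuity Gaps in Adversarial Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether continuous scoring functions, such as neural networks of unlimited size, can approach the best adversarial surrogate risk of measurable ones. We show that they need not, and we characterize the worst-case ratio of the two optimal risks for every continuous multi-class loss. With $c$ classes, this ratio is determined by input spaces of dimension at most $c-1$, and in general by no smaller dimension. It equals $1$ for all max and sum losses, convex or not. It is at most $3$ for all constrained losses, and exactly $2-1/c$ for the constrained $\rho$-margin loss when $c\ge3$. That loss is adversarially consistent over all measurable functions, but inconsistent over every universal family of continuous functions, already in the plane. We give optimal $\mathcal H$-consistency bounds for it over such families and show that clipping the loss restores consistency.

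## 1 Introduction

Robust classifiers are trained on a surrogate of the adversarial zero-one loss. For multi-class problems, Awasthi, Mao, Mohri and Zhong (2022) analyzed three families of surrogates: max, sum and constrained losses. They proved negative results for convex auxiliary functions, and $\mathcal H$-consistency bounds for the non-convex $\rho$-margin function. For the constrained $\rho$-margin loss $\tilde\ell$, their Theorem 17 reads

$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le \mathcal R_{\tilde\ell}(h)-\mathcal R^*_{\tilde\ell,\mathcal H}+\mathcal M_{\tilde\ell,\mathcal H}-\mathcal M_{\ell_\gamma,\mathcal H}.\tag{1}$$

The two minimizability gaps $\mathcal M$ cancel when $\mathcal H$ contains all measurable functions. Do they also cancel for arbitrarily large neural networks? More generally, for which losses does universal approximation suffice in the adversarial setting?

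Without an adversary, discontinuities can be smoothed out on a set of small probability. An adversary can reach that set however thin it is, so the intermediate scores matter. Li and Telgarsky (2023) proved that continuity nevertheless costs nothing for convex binary margin losses. We treat all continuous losses and any number of classes, and find that continuity can have a cost, for topological reasons.

| Loss, $c\ge3$ | Auxiliary function | Worst ratio of continuous to measurable optimum |
|---|---|---|
| Max, sum | any | $1$ |
| Constrained | convex | $1$ |
| Constrained | $\rho$-margin | $2-1/c$ |
| Constrained | saturating, e.g. sigmoid | tends to $2$ as $c\to\infty$ |
| Constrained | any | at most $3$ |

In particular, the gaps in (1) need not cancel for neural networks. For networks of unlimited size, their largest possible difference is exactly $\frac{(c-1)^2}{c(2c-1)}$, which tends to $\frac12$. Surrogate minimizers can have nearly $2-1/c$ times the optimal robust error, although other networks come arbitrarily close to that optimum.

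Section 2 fixes notation and Section 3 gives the general theorems. Section 4 applies them to the three families, and Section 5 derives the consequences for consistency. Related work is discussed in Appendix A, and the proofs follow it.

## 2 Preliminaries

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. A *problem* consists of a compact metric space $\mathcal X$, a radius $\gamma>0$ and a Borel distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. We write $B(x)$ for the closed ball of radius $\gamma$ in $\mathcal X$. A *standard domain* is a compact convex subset of $(\mathbb R^d,\|\cdot\|_p)$, with $d\ge2$ and $1\le p\le\infty$, that contains the ball of radius $2\gamma$ about $0$.

**Losses.** The score space $V$ is $\mathbb R^c$ or $V_0=\{v:\sum_yv_y=0\}$. A *loss* is a continuous map $\ell:V\times\mathcal Y\to\mathbb R_+$, and $L(v)=(\ell(v,y))_{y\in\mathcal Y}$ is its loss vector. Vector inequalities, strict or not, hold in every coordinate. An *auxiliary function* is a continuous non-increasing $\Phi:\mathbb R\to\mathbb R_+$. It defines

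$$\Phi^{\max}(v,y)=\Phi\big(v_y-\max_{j\ne y}v_j\big),\quad \Phi^{\rm sum}(v,y)=\sum_{j\ne y}\Phi(v_y-v_j),\quad \Phi^{\rm cstnd}(v,y)=\sum_{j\ne y}\Phi(-v_j).$$

Constrained losses are always taken on $V_0$. We call $\Phi$ *saturating* if $\sup\Phi=1$ and $\inf\Phi=0<\Phi(0)$. Examples are the sigmoid $1/(1+e^t)$ and the $\rho$-margin function $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$, $\rho>0$.

**Risks.** A hypothesis is a Borel map $h:\mathcal X\to V$, with coordinates $h(x,y)$. Its adversarial losses are

$$\tilde\ell(h,x,y)=\sup_{x'\in B(x)}\ell(h(x'),y),\qquad \ell_\gamma(h,x,y)=\sup_{x'\in B(x)}\mathbb 1_{h(x',y)\le\max_{j\ne y}h(x',j)}.$$

Their strict superlevel sets are analytic, so their expectations $\mathcal R_{\tilde\ell}(h)$ and $\mathcal R_{\ell_\gamma}(h)$ are defined under the completion of $\mathcal D$. For a hypothesis set $\mathcal H$, let

$$\mathcal R^*_{\tilde\ell,\mathcal H}=\inf_{h\in\mathcal H}\mathcal R_{\tilde\ell}(h),\qquad \mathcal M_{\tilde\ell,\mathcal H}=\mathcal R^*_{\tilde\ell,\mathcal H}-\mathbb E_x\Big[\inf_{h\in\mathcal H}\sum_yp(x,y)\tilde\ell(h,x,y)\Big],$$

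where $p(x,y)$ is the conditional probability of $y$. The same notation applies to $\ell_\gamma$. The subscripts "all" and "cont" refer to all Borel and all continuous hypotheses. We abbreviate $\mathcal R^*_\gamma=\mathcal R^*_{\ell_\gamma,\rm all}$.

We call $\mathcal H$ *universal* if it is a uniformly dense set of continuous hypotheses. On compact subsets of $\mathbb R^d$, one-hidden-layer ReLU networks of unrestricted width and weights are universal (Leshno et al., 1993), after centering the scores if $V=V_0$. Since $\ell$ is uniformly continuous on bounded sets, every universal $\mathcal H$ satisfies

$$\mathcal R^*_{\tilde\ell,\mathcal H}=\mathcal R^*_{\tilde\ell,\rm cont}.\tag{2}$$

The **continuity ratio** $\kappa(\ell)$ is the least $\kappa\ge1$ such that

$$\mathcal R^*_{\tilde\ell,\rm cont}\le\kappa\,\mathcal R^*_{\tilde\ell,\rm all}\tag{3}$$

for every problem. It is infinite if there is no such $\kappa$.

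## 3 General theorems

Let $U=\{a\in\mathbb R^c: L(v)<a\text{ for some }v\in V\}$. We view $a\in U$ as a list of loss budgets, one per label, that some score vector can meet. The budgets used by a hypothesis can always be made continuous.

**Lemma 1 (Continuous budgets).** *For every problem, hypothesis $h$ and $\epsilon>0$, there is a continuous $b:\mathcal X\to U$ with*

$$\mathbb E_{(x,y)\sim\mathcal D}\Big[\sup_{x'\in B(x)}b_y(x')\Big]\le\mathcal R_{\tilde\ell}(h)+\epsilon.$$

What remains is to turn budgets back into scores continuously. This depends on the loss alone, and it determines the ratio. Empty suprema are taken to be zero.

**Theorem 2 (Characterization of the continuity ratio).** *For any loss $\ell$ and any finite $\kappa\ge1$, the following are equivalent.*

*(a) Inequality (3) holds for every problem.*

*(b) Inequality (3) holds whenever $\mathcal D$ has finite support and $\mathcal X$ is a finite union of polytopes of dimension at most $c-1$ in $(\mathbb R^c,\|\cdot\|_\infty)$.*

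*(c) For every compact $A\subset U$ and $\epsilon>0$, there is a finitely supported distribution over continuous maps $s:A\to V$ such that*

$$\mathbb E_s\Big[\sup_{a\in A:\ a_y\le t}\ell(s(a),y)\Big]\le\kappa t+\epsilon\qquad\text{for all }y\in\mathcal Y,\ t\ge0.$$

In particular, $\kappa(\ell)\le\kappa$ if every compact $A\subset U$ admits one continuous $s:A\to V$ with

$$L(s(a))\le\kappa a\quad\text{for all }a\in A.\tag{4}$$

The dimension $c-1$ in (b) cannot be lowered. A gap can first appear in any prescribed dimension, and it can then be arbitrarily large.

**Theorem 3 (Every threshold dimension occurs).** *Let $d\ge1$, $c=d+1$ and $\Lambda>1$. With $\Phi_1$ the $\rho$-margin function for $\rho=1$, define on $V_0$*

$$\ell(v,y)=\Phi_1(v_y)+\Lambda\,\Phi_1\big(\max_jv_j\big).$$

*Then $\mathcal R^*_{\tilde\ell,\rm cont}=\mathcal R^*_{\tilde\ell,\rm all}$ whenever $\mathcal X$ has covering dimension less than $d$. For some problem on a Euclidean ball in $\mathbb R^d$, however, $\mathcal R^*_{\tilde\ell,\rm cont}$ is positive and at least $\Lambda\,\mathcal R^*_{\tilde\ell,\rm all}$.*

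The proofs are in Appendices B and C.

## 4 Continuity ratios

### 4.1 Max and sum losses

Call $\ell$ *margin-monotone* if $\ell(v,y)\le\ell(v',y)$ whenever $v_y-v_j\ge v'_y-v'_j$ for all $j$. Max and sum losses have this property for every auxiliary function. So does every non-increasing function of the softmax probability of $y$.

**Theorem 4 (Losses with no gap).** *If $\ell$ is margin-monotone, or if each $\ell(\cdot,y)$ is quasi-convex, then $\kappa(\ell)=1$.*

Averaging two score vectors can raise a non-convex loss above both of its original values. The proof (Appendix D) instead interpolates by coordinatewise minima of shifted score vectors.

### 4.2 Constrained losses

Theorem 4 covers constrained losses with convex $\Phi$. For general $\Phi$, the ratio is bounded independently of the dimension and the number of classes.

**Theorem 5 (Universal bound for $\Phi^{\rm cstnd}$).** *For every auxiliary function $\Phi$, we have $\kappa(\Phi^{\rm cstnd})\le3$.*

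**Theorem 6 (Continuity ratio for saturating $\Phi$).** *For $c\ge3$,*

$$\kappa(\Phi_\rho^{\rm cstnd})=2-\frac1c,$$

*and this ratio is attained on every standard domain. For every saturating $\Phi$, $\kappa(\Phi^{\rm cstnd})\to2$ as $c\to\infty$.*

The reason is that a continuous hypothesis can change its prediction only by passing through a tie. At a tie two scores are non-negative, so $\Phi_\rho^{\rm cstnd}$ charges at least $2$ to every other label. A discontinuous hypothesis jumps over the tie. The proofs are in Appendices E and F.

## 5 Adversarial $\mathcal H$-consistency bounds

In this section $V=V_0$. The target loss itself has no continuity gap, and this identifies the last two terms of (1).

**Lemma 7 (Difference of the minimizability gaps).** *Let $\ell=\Phi_\rho^{\rm cstnd}$ and let $\mathcal H$ be universal. For every problem, $\ell_\gamma\le\tilde\ell$ and*

$$\mathcal R^*_{\tilde\ell,\rm all}=\mathcal R^*_\gamma=\mathcal R^*_{\ell_\gamma,\mathcal H},\qquad \mathcal M_{\tilde\ell,\mathcal H}-\mathcal M_{\ell_\gamma,\mathcal H}=\mathcal R^*_{\tilde\ell,\rm cont}-\mathcal R^*_{\tilde\ell,\rm all}.$$

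Hence $\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_\gamma\le\mathcal R_{\tilde\ell}(h)-\mathcal R^*_{\tilde\ell,\rm all}$, so the loss is consistent over all measurable functions.

### 5.1 Negative results

**Theorem 8 (Negative results for universal hypothesis sets).** *Let $c\ge3$, let $\mathcal X\subset\mathbb R^d$ be a standard domain, let $\mathcal H$ be universal, and let $\ell=\Phi^{\rm cstnd}$ with $\Phi$ saturating.*

*(i) Let $0<\eta\le\frac13$. Suppose that $\Phi=\Phi_\rho$, or that $c$ is large enough in terms of $\Phi$ and $\eta$. Then there is a distribution with $\mathcal R^*_\gamma>0$ for which every sequence $h_n\in\mathcal H$ with $\mathcal R_{\tilde\ell}(h_n)\to\mathcal R^*_{\tilde\ell,\mathcal H}$ satisfies*

$$\liminf_n\mathcal R_{\ell_\gamma}(h_n)\ge\Big(2-\frac1c-\eta\Big)\mathcal R^*_{\ell_\gamma,\mathcal H}.$$

*(ii) Let $\Phi=\Phi_\rho$ and $k=\min\{c,2d\}$. Suppose that $f$ is non-decreasing and that*

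$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le f\big(\mathcal R_{\tilde\ell}(h)-\mathcal R^*_{\tilde\ell,\mathcal H}\big)$$

*for all $h\in\mathcal H$ and all distributions. Then $f(t)\ge(1-\frac1c)\frac{k-1}{2k-1}\ge\frac4{15}$ for all $t>0$.*

The distributions that witness these statements can be chosen to have densities.

### 5.2 Optimal bounds

**Theorem 9 ($\mathcal H$-consistency bound of $\tilde\Phi_\rho^{\rm cstnd}$).** *Let $c\ge3$, let $\ell=\Phi_\rho^{\rm cstnd}$ and let $\mathcal H$ be universal. For every problem and every $h\in\mathcal H$,*

$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le\mathcal R_{\tilde\ell}(h)-\mathcal R^*_{\tilde\ell,\mathcal H}+\min\Big\{\Big(1-\frac1c\Big)\mathcal R^*_{\ell_\gamma,\mathcal H},\ \frac{(c-1)^2}{c(2c-1)}\Big\}.$$

*The coefficient $1-\frac1c$ cannot be reduced on any standard domain. If in addition $2d\ge c$, the second constant cannot be reduced either, and it is the maximum of $\mathcal M_{\tilde\ell,\mathcal H}-\mathcal M_{\ell_\gamma,\mathcal H}$ over distributions.*

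**Theorem 10 ($\mathcal H$-consistency bound of the clipped loss).** *Let $\ell=\min\{1,\Phi_\rho^{\rm cstnd}\}$ and let $\mathcal H$ be universal. For every problem and every $h\in\mathcal H$,*

$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le\mathcal R_{\tilde\ell}(h)-\mathcal R^*_{\tilde\ell,\mathcal H}.$$

The proofs for this section are in Appendix G.

## 6 Conclusion

An adversarial guarantee proved for measurable functions need not hold for universal approximators. It transfers for max and sum losses, and it fails by an exactly known amount for the constrained $\rho$-margin loss. Two questions remain. The supremum of $\kappa(\Phi^{\rm cstnd})$ over all $\Phi$ and $c$ lies in $[2,3]$, and we have not determined it. Also, Theorem 2 concerns the worst input space and gives no criterion for a single prescribed one.

## A Related work

The closest result is Lemma 3.4 of Li and Telgarsky (2023). It equates the continuous and measurable optima for convex, non-increasing, continuously differentiable binary margin losses, and it allows more general perturbation sets than balls. For balls, Theorem 4 removes convexity, differentiability and the restriction to two classes. García Trillos and García Trillos (2025) give a dual formulation with continuous potentials for convex multi-class losses. The preprint arXiv:2612.11274 shows that Lipschitz class probabilities attain the optimal randomized accuracy for finitely many compact attack sets. We know of no earlier continuity gap for an adversarial surrogate risk.

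Bao et al. (2020) and Awasthi et al. (2021) prove negative results for restricted classes such as linear models. Meunier et al. (2022) and Awasthi et al. (2022, Theorem 14) prove negative results for convex losses. Theorem 8 instead concerns universal classes and non-convex losses. The consistency over measurable functions noted after Lemma 7 is the multi-class form of Theorem 4 of Frank and Niles-Weed (2023), and uses the same argument.

Several of our tools come from elsewhere:

- The set $U$ and the maps $s$ are versions of superprediction sets and substitution functions (Vovk, 2001). Frank and Niles-Weed (2024) also optimize over loss values in place of scores.
- The separation step in Theorem 2 follows the duality between integrality gaps and rounding schemes (Karger et al., 2004).
- The two interpolations in Theorem 4 are tropical convex combinations (Develin and Sturmfels, 2004) and the usual partition of unity (Michael, 1956).
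- The background label in Appendix F resembles the isolation heuristic for multiway cut (Dahlhaus et al., 1994).

The gap itself is analogous to the Lavrentiev phenomenon in the calculus of variations, and to topological obstructions to smoothing manifold-valued maps (Bethuel, 1991).

## B Proof of the characterization

**Proof of Lemma 1.** By Dickson's lemma, every subset of $\mathbb N^c$ has finitely many minimal elements. Apply this to the vectors $\lfloor L(v)/\epsilon\rfloor$, $v\in V$. We obtain $v^1,\dots,v^N$ such that every $v$ satisfies $L(v^i)\le L(v)+\epsilon\mathbf 1$ for some $i$. Let $h'(x)$ be the first such $v^i$ for $v=h(x)$. Then $h'$ is Borel and $\mathcal R_{\tilde\ell}(h')\le\mathcal R_{\tilde\ell}(h)+\epsilon$. The function $\tilde\ell(h',\cdot,\cdot)$ takes finitely many values $t$, all at most $M=\max_{i,y}\ell(v^i,y)$.

By inner regularity, choose compact sets $K_{y,t}\subset\{x:\tilde\ell(h',x,y)=t\}$ such that $G=\bigcup_{y,t}K_{y,t}\times\{y\}$ has probability at least $1-\epsilon/(M+\epsilon)$. Discard the empty ones. The set $N_{y,t}=\bigcup_{x\in K_{y,t}}B(x)$ is compact, and $\ell(h'(\cdot),y)\le t$ on it.

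By compactness, there is $\delta>0$ such that any subfamily of the $N_{y,t}$ whose closed $\delta$-neighborhoods have a common point has a common point itself. Define the continuous functions

$$b_y(x)=\epsilon+\min\Big\{M,\ \min_t\Big[t+\frac M\delta\operatorname{dist}(x,N_{y,t})\Big]\Big\}.$$

Given $x$, choose $z\in\mathcal X$ lying in every $N_{y,t}$ that is within distance $\delta$ of $x$. The terms of the minimum that come from these sets are at least $t\ge\ell(h'(z),y)$. All other terms are at least $M$. Hence $L(h'(z))<b(x)$, and $b(x)\in U$.

If $(x,y)\in G$, then $\sup_{B(x)}b_y\le\tilde\ell(h',x,y)+\epsilon$. Otherwise the supremum is at most $M+\epsilon$. Its expectation is therefore at most $\mathcal R_{\tilde\ell}(h)+3\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

We will use the following notation twice. A non-empty compact $A\subset U$ is covered by finitely many of the open sets $\{a:a>L(v)\}$, say those given by $v^1,\dots,v^N$. Put

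$$\theta_i(a)=\min_y\big(a_y-\ell(v^i,y)\big),\qquad\theta(a)=\max_i\theta_i(a).\tag{5}$$

Then $\min_A\theta>0$.

**Proof of Theorem 2.** Clearly (a) implies (b).

*(c) implies (a).* Given $h$, take $b$ from Lemma 1 and apply (c) to $A=b(\mathcal X)$. For each $(x,y)$, the choice $t=\sup_{B(x)}b_y$ gives

$$\mathbb E_s\,\tilde\ell(s\circ b,x,y)\le\kappa\sup_{B(x)}b_y+\epsilon.$$

Integrating, some continuous hypothesis $s\circ b$ has risk at most $\kappa(\mathcal R_{\tilde\ell}(h)+\epsilon)+\epsilon$.

*(b) implies (c).* We build an input space out of the budgets themselves. Fix $A$ and $\epsilon$, and use (5). Let $M$ exceed all coordinates of the points of $A$ and of the vectors $L(v^i)$. Set

$$P=\{a\in[0,M]^c:\theta(a)=0\},\qquad\pi(a)=a-\theta(a)\mathbf 1.$$

The set $P$ is a finite union of polytopes lying in the hyperplanes $a_y=\ell(v^i,y)$. Each $a\in P$ satisfies $a\ge L(v^i)$ for some $i$. The continuous map $\pi$ sends $A$ into $P$, with $\pi(a)\le a$ on $A$.

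Let $m_y=\min_i\ell(v^i,y)$. Let $T_y\subset[m_y,M]$ be a finite grid of mesh at most $\epsilon$ that contains both endpoints. For $t\in T_y$, let $x_{y,t}\in\mathbb R^c$ have $y$-th coordinate $t-2M$ and all other coordinates $2M$. These points lie outside $P$. Take $\mathcal X=P\cup\{x_{y,t}\}_{y,t}$ and $\gamma=2M$. Two points $x_{y,t}$ with different labels are at distance at least $3M$, so

$$B(x_{y,t})=\{a\in P:a_y\le t\}\cup\{x_{y,t'}:t'\in T_y\}.$$

For $a\in P$, let $h(a)$ be the first $v^i$ with $L(v^i)\le a$. Let $h(x_{y,t})$ be a $v^i$ attaining $m_y$. This Borel hypothesis satisfies $\tilde\ell(h,x_{y,t},y)\le t$.

For continuous $f:P\to V$, define the finite-dimensional vector $w(f)$ by

$$w_{y,t}(f)=\sup_{a\in P:\ a_y\le t}\ell(f(a),y)-\kappa t.$$

Apply (b) to any distribution $\mu$ on the pairs $(x_{y,t},y)$. It gives $\inf_f\langle\mu,w(f)\rangle\le0$. Hence the convex hull of the vectors $w(f)$ meets $\{w:w<\epsilon\mathbf 1\}$. Otherwise, a separating hyperplane would give a probability vector $\mu$ with $\langle\mu,w(f)\rangle\ge\epsilon$ for all $f$.

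Thus some finite mixture of maps $f$ has $\mathbb E\,w(f)<\epsilon\mathbf 1$. Put $s=f\circ\pi$. If $t<m_y$, the supremum in (c) is empty. Otherwise choose $t'\in T_y$ with $\min\{t,M\}\le t'\le t+\epsilon$. Every $a\in A$ with $a_y\le t$ has $\pi(a)_y\le t'$, so the expectation in (c) is at most $\kappa t+(\kappa+1)\epsilon$. Rescaling $\epsilon$ gives (c). ∎

## C Proof of the dimension threshold

**Proof of Theorem 3.** *Dimension less than $d$.* Let $b:\mathcal X\to U$ be continuous. Every $v\in V_0$ has a coordinate $v_i\le0$, and then $\ell(v,i)\ge1$. So the open sets $O_i=\{b_i>1\}$ cover $\mathcal X$.

By the definition of covering dimension, this cover has an open refinement in which each point lies in at most $d$ sets. Merging its members gives an open cover $O_i'\subset O_i$ with no point in all $c=d+1$ sets. Let $\lambda=(\lambda_i)$ be a subordinate partition of unity, and set $h=\mathbf 1-c\lambda$. This is a continuous map into $V_0$.

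At each $x$ some $\lambda_i$ vanishes, so $\max_jh(x,j)=1$ and $\ell(h(x),y)\le1$. If $b_y(x)\le1$, then $\lambda_y(x)=0$ and $\ell(h(x),y)=0$. Thus $L(h(x))\le b(x)$ everywhere, and Lemma 1 gives the equality of the two optima.

*Dimension $d$.* Let $z_1,\dots,z_c$ be unit vectors forming a regular simplex $T\subset\mathbb R^d$. Then $\sum_iz_i=0$ and $\langle z_i,z_j\rangle=-1/d$ for $i\ne j$. Let $F_y$ be the facet opposite $z_y$. Take for $\mathcal X$ the ball of radius $2d$ about $0$, and put $x_y=-2d\,z_y$ and $\gamma^2=4d^2-3$.

Since $\|x_y-z_j\|=\gamma$ for $j\ne y$, we have $F_y\subset B(x_y)$. Since $\gamma\ge1$, we have $T\subset B(0)$. The balls $B(x_y)$ have no common point, because the average over $y$ of $\|x-x_y\|^2$ is $\|x\|^2+4d^2>\gamma^2$.

Give mass $\Lambda/Z$ to each $(x_y,y)$ and mass $1/Z$ to $(0,1)$, where $Z=1+c\Lambda$. At each $x$, take the first $i$ with $x\notin B(x_i)$, and assign score $1-c$ to $i$ and score $1$ to the other labels. This Borel hypothesis has risk at most $1/Z$.

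Now let $h$ be continuous. If $h(x,y)\le0$ for some $y$ and some $x\in F_y$, its risk is at least $\Lambda/Z$. Otherwise, consider the closed sets $C_y=\{x\in T:h(x,y)=\min_jh(x,j)\}$. They cover $T$, and $C_y\cap F_y=\emptyset$ because the minimum is non-positive. Hence each face $\operatorname{conv}\{z_i:i\in I\}$ is covered by $\{C_i:i\in I\}$.

The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets with this covering property have a common point. At that point all scores are equal, hence zero, and every label has loss $1+\Lambda$. The risk is again at least $\Lambda/Z$. ∎

## D Proof for max and sum losses

**Proof of Theorem 4.** We verify (4) with $\kappa=1$, using (5). In the quasi-convex case, take $s(a)=\sum_i\theta_i(a)_+v^i/\sum_i\theta_i(a)_+$. This averages only vectors with $L(v^i)<a$.

In the margin-monotone case, choose $K$ with $K\min_A\theta>\max_{i,i'}\|v^i-v^{i'}\|_\infty$, and define

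$$s_y(a)=\min_i\big(v^i_y-K\theta_i(a)\big).$$

Fix $a$ and $y$. Let $i$ attain this minimum and let $i'$ attain $\theta(a)$. Then $K\theta_i(a)\ge K\theta(a)+v^i_y-v^{i'}_y>0$, so $L(v^i)<a$.

For every $j$ we have $s_j(a)\le v^i_j-K\theta_i(a)$, with equality for $j=y$. Hence $s_y(a)-s_j(a)\ge v^i_y-v^i_j$. If $V=V_0$, subtract from $s(a)$ its mean, which preserves these differences. Margin-monotonicity now gives $\ell(s(a),y)\le\ell(v^i,y)<a_y$. ∎

## E Proof of the universal bound for constrained losses

**Proof of Theorem 5.** Write $\varphi(t)=\Phi(-t)$ and $S(v)=\sum_j\varphi(v_j)$, so that $L_y(v)=S(v)-\varphi(v_y)\le S(v)$. Let $\tau_y$ swap coordinates $1$ and $y$. Call $v$ *sorted* if $v_1\ge\dots\ge v_c$. A sorted $v$ satisfies

$$L_1(v)\le\dots\le L_c(v),\qquad\varphi(v_2)\le\varphi(v_1)\le L_2(v),\qquad S(v)\le2L_2(v).$$

Since $\varphi$ is monotone, along a segment each $\varphi(z_j)$ is at most the larger of its two endpoint values. For sorted $v,v'$ this gives

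$$S(z)\le S(v)+\varphi(v_1)\le3L_2(v)\qquad\text{for }z\in[v,\tau_yv],\tag{6}$$

$$L_1(z)\le L_1(v)+L_1(v'),\quad S(z)\le3\max\{L_2(v),L_2(v')\}\qquad\text{for }z\in[v,v'].\tag{7}$$

The last bound uses $S(z)=L_2(z)+\varphi(z_2)$.

Let $A\subset U$ be compact. There are a finite $F\subset V_0$ and $\delta>0$ such that each $a\in A$ satisfies $a\ge L(v)+\delta\mathbf 1$ for some $v\in F$. Sort the vectors of $F$, and keep one for each coordinatewise minimal pair $(L_1,L_2)$. Call these $w^0,\dots,w^n$, indexed so that their pairs $(t_k,g_k)$ satisfy

$$t_n<\dots<t_0\le g_0<\dots<g_n.$$

Decrease $\delta$ so that $\delta<t_k-t_{k+1}$ for all $k<n$.

Let $a_{(1)}\le a_{(2)}$ be the two smallest coordinates of $a\in A$. For some $k$ we have both $a_{(1)}\ge t_k+\delta$ and $a_{(2)}\ge g_k+\delta$. Consequently $a_{(1)}\ge t_n+\delta$ and $a_{(2)}\ge g_0+\delta$, and for $k<n$,

$$a_{(1)}<t_k+\delta\ \Longrightarrow\ a_{(2)}\ge g_{k+1}.\tag{8}$$

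Define a continuous path $\sigma_y:\mathbb R\to V_0$ as follows.

- It equals $w^0$ for $t\ge g_0+\delta$.
- It moves affinely to $\tau_yw^0$ as $t$ decreases from $g_0+\delta$ to $g_0+\delta/2$.
- For each $k<n$, it moves affinely from $\tau_yw^k$ to $\tau_yw^{k+1}$ as $t$ decreases from $t_k+\delta/2$ to $t_k$.
- It is constant on the remaining intervals.

Let $s(a)=w^0+\sum_y(\sigma_y(a_y)-w^0)$. On $A$ at most one summand is non-zero. So $s(a)=\sigma_y(t)$, where $y$ is chosen with $t=a_y=a_{(1)}$. There are three cases.

1. If $t\ge g_0+\delta/2$, then (6) gives $S(s(a))\le3g_0\le3a_{(1)}$.
2. If $t_0+\delta/2\le t<g_0+\delta/2$, then $s(a)=\tau_yw^0$. So $L_y(s(a))=t_0\le t$ and $S(s(a))\le2g_0\le2a_{(2)}$.
3. Otherwise $t_{k+1}+\delta/2\le t<t_k+\delta/2$ for some $k<n$. Then (7) and (8) give $S(s(a))\le3g_{k+1}\le3a_{(2)}$. If $t\ge t_k$, then $L_y(s(a))\le t_k+t_{k+1}\le2t$. If $t<t_k$, then $L_y(s(a))=t_{k+1}\le t$.

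In each case $L(s(a))\le3a$, which is (4). ∎

## F Proof of the ratio for saturating functions

Let $\ell=\Phi^{\rm cstnd}$ with $\Phi$ saturating and $c\ge3$, and put $q=2-1/c$. For $r>0$, let $e^j\in V_0$ have $j$-th coordinate $(c-1)r$ and all other coordinates $-r$. Then $\ell(e^j,y)\to\mathbb 1_{j\ne y}$ as $r\to\infty$. For $\Phi=\Phi_\rho$, equality holds at $r=\rho$. Define

$$\nu(v,y)=\min\big\{2,\ |\operatorname{argmax}(v)\setminus\{y\}|\big\},$$

and let $\alpha$ be the largest number in $[0,1]$ with $\ell\ge\alpha\nu$. Note that $\nu(v,y)\ge1$ exactly when $v_y\le\max_{j\ne y}v_j$. Hence $\tilde\ell\ge\alpha\ell_\gamma$.

**Lemma 11 (Cost of ties).** *For $\Phi_\rho$ we have $\alpha=1$. For every saturating $\Phi$, $\alpha\to1$ as $c\to\infty$.*

*Proof.* Maximal scores are non-negative, and $\Phi_\rho(-t)=1$ for $t\ge0$. This proves the first claim.

For the second, fix $\epsilon\in(0,1)$. Choose $T,\delta>0$ with $\Phi(-T)\ge1-\epsilon$ and $\Phi(\delta)>0$. If $\max_jv_j\ge T$, then $\ell(v,y)\ge(1-\epsilon)\nu(v,y)$. Otherwise, let $n$ count the coordinates with $v_j\ge-\delta$. From $0=\sum_jv_j\le nT-(c-n)\delta$ we get $n\ge c\delta/(T+\delta)$. So $\ell(v,y)\ge(n-1)\Phi(\delta)\ge2$ once $c$ is large. ∎

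**Lemma 12 (Upper bound).** *If $\alpha>0$, then $\kappa(\ell)\le q/\alpha$.*

*Proof.* All but at most one of the coordinates of any $a\in U$ exceed $\alpha$. So on a compact $A\subset U$ we have $a_{(2)}\ge\alpha+\delta$ for some $\delta>0$. Let $\lambda:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,\alpha]$ and to $0$ on $[\alpha+\delta,\infty)$. Choose $r$ with $(c-1)\Phi(r)\le\epsilon$. For a uniformly random background label $\beta$, define

$$s_\beta(a)=e^\beta+\sum_j\lambda(a_j)(e^j-e^\beta).\tag{9}$$

At most one summand is non-zero, so $s_\beta(a)\in[e^\beta,e^j]$ for some $j$. Its coordinates outside $\{\beta,j\}$ equal $-r$. Therefore $\ell(s_\beta(a),y)\le2-\mathbb 1_{\beta=y}+\epsilon$ for all $a\in A$. If $a_y\le\alpha$, then $s_\beta(a)=e^y$ and the loss is at most $\epsilon$.

The expectation in Theorem 2(c) is thus at most $\epsilon$ for $t\le\alpha$, and at most $q+\epsilon\le qt/\alpha+\epsilon$ for $t>\alpha$. ∎

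For the lower bound, let $\mathcal X\subset\mathbb R^d$ be a standard domain and let $k=\min\{c,2d\}\ge3$. Choose $x_1,\dots,x_k$ of norm $2\gamma$ with pairwise distances greater than $2\gamma$. For $p<\infty$, scaled signed coordinate vectors work. For $p=\infty$, scaled sign vectors work. The balls $B(x_j)$ are disjoint, and $x_j/2\in B(x_j)\cap B(0)$.

For $0\le\eta\le\frac13$, put $m=(1-\eta)/(k-1)$ and $Z=1+km$. Let $\mathcal D_\eta$ give mass $1/(cZ)$ to $(0,y)$ for each $y\in\mathcal Y$, and mass $m/Z$ to $(x_j,j)$ for each $j\le k$. Let $J(h)=\{j\le k:\ell_\gamma(h,x_j,j)=0\}$.

**Lemma 13 (Risks under $\mathcal D_\eta$).**

*(i) $Z\mathcal R^*_\gamma=1$, $\ Z\mathcal R^*_{\tilde\ell,\rm all}\le1$ and $Z\mathcal R^*_{\tilde\ell,\rm cont}\le q-\eta$.*

*(ii) If $|J(h)|\le1$, then $Z\mathcal R_{\ell_\gamma}(h)\ge q-\eta$.*

*(iii) If $h$ is continuous and $|J(h)|\ge2$, then $Z\mathcal R_{\tilde\ell}(h)\ge\alpha q$.*

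*Proof.* At most one label is correct at $0$. So $|J(h)|\le1$ implies $Z\mathcal R_{\ell_\gamma}(h)\ge1-\frac1c+(k-1)m=q-\eta$, which is (ii). This number exceeds $1$. If $|J(h)|\ge2$, two different labels are predicted in $B(0)$, so every label is wrong at $0$ and $Z\mathcal R_{\ell_\gamma}(h)\ge1$.

Consider the hypothesis equal to $e^j$ on $B(x_j)$ and to $e^1$ elsewhere. Its robust error is $1/Z$, and its surrogate risk tends to $1/Z$ as $r\to\infty$. The surrogate risk of the constant $e^1$ tends to $(q-\eta)/Z$. This proves (i).

For (iii), let $C_i=\{x\in B(0):i\in\operatorname{argmax}h(x)\}$. Form a graph on the labels with $C_i\ne\emptyset$, joining $i\neq j$ when $C_i\cap C_j\ne\emptyset$. The $C_i$ are closed and cover the connected set $B(0)$, so the graph is connected. Its vertex set contains $J(h)$. Hence $\sup_{x\in B(0)}\nu(h(x),y)$ is at least $1$ for every $y$, and it equals $2$ unless $y$ lies on every edge.

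If $|J(h)|\ge3$, there are two distinct edges, so at most one label lies on every edge. Then $Z\mathcal R_{\tilde\ell}(h)\ge\alpha(2-\frac1c)$.

If $|J(h)|=2$, at most two labels lie on every edge, and $k-2$ of the points $x_j$ are misclassified. Then $Z\mathcal R_{\tilde\ell}(h)\ge\alpha\big(2-\frac2c+(k-2)m\big)$. This suffices, because $(k-2)m\ge\frac{1-\eta}2\ge\frac13\ge\frac1c$. ∎

To obtain densities, build the example for the radius $\gamma-\zeta$ and spread each atom uniformly over a ball of radius $\zeta$. The lower bounds persist, because each perturbation ball contains the $(\gamma-\zeta)$-ball about the original atom. The upper bounds persist for small $\zeta$, because the $(\gamma+\zeta)$-balls about the $x_j$ remain disjoint.

**Proof of Theorem 6.** Take $\eta=0$. Lemma 13 and the inequality $\tilde\ell\ge\alpha\ell_\gamma$ give $Z\mathcal R^*_{\tilde\ell,\rm cont}\ge\alpha q$ and $Z\mathcal R^*_{\tilde\ell,\rm all}\le1$. With Lemma 12, this yields $\alpha q\le\kappa(\ell)\le q/\alpha$ whenever $\alpha>0$. Both claims now follow from Lemma 11. ∎

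## G Proof of negative results and $\mathcal H$-consistency bounds

We keep the notation of Appendix F, with $r=\rho$ whenever $\Phi=\Phi_\rho$.

**Proof of Lemma 7.** Let $\ell$ be any of $\Phi_\rho^{\rm cstnd}$, $\min\{1,\Phi_\rho^{\rm cstnd}\}$ and $\Phi_\rho^{\max}$, on $V_0$. In each case $\tilde\ell\ge\ell_\gamma$ and $\ell(e^j,y)=\mathbb 1_{j\ne y}$. Given $h$, let $h'(x)=e^{j}$, where $j$ is the largest index maximizing $h(x)$. Then $\tilde\ell(h',x,y)\le\ell_\gamma(h,x,y)$. Hence

$$\mathcal R^*_{\tilde\ell,\rm all}=\mathcal R^*_\gamma\quad\text{for each of these three losses.}\tag{10}$$

For the max loss, Theorem 4 and (2) then give $\mathcal R^*_\gamma\le\mathcal R^*_{\ell_\gamma,\mathcal H}\le\mathcal R^*_{\tilde\ell,\mathcal H}=\mathcal R^*_\gamma$.

Now let $\ell=\Phi_\rho^{\rm cstnd}$. The conditional risks of $\ell_\gamma$ and $\tilde\ell$ at $x$ are at least $1-\max_yp(x,y)$. Both approach this value along hypotheses in $\mathcal H$ converging uniformly to the constant $e^y$, for a most probable $y$. So the two minimizability gaps subtract the same quantity, and their difference is $\mathcal R^*_{\tilde\ell,\mathcal H}-\mathcal R^*_{\ell_\gamma,\mathcal H}$. Equations (2) and (10) complete the proof. ∎

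**Proof of Theorem 8.** (i) By Lemma 11, the assumptions ensure that $\alpha q>q-\eta$. Under $\mathcal D_\eta$, equation (2) and Lemma 13(i) give $Z\mathcal R_{\tilde\ell}(h_n)<\alpha q$ for large $n$. Lemma 13(iii) then forces $|J(h_n)|\le1$. By Lemma 13(ii) and Lemma 7,

$$\mathcal R_{\ell_\gamma}(h_n)\ge(q-\eta)/Z=(q-\eta)\,\mathcal R^*_{\ell_\gamma,\mathcal H}.$$

(ii) Under $\mathcal D_0$ we have $Z=\frac{2k-1}{k-1}$, $\mathcal R^*_{\tilde\ell,\mathcal H}=q/Z$ and $\mathcal R^*_{\ell_\gamma,\mathcal H}=1/Z$. Take $h_n\in\mathcal H$ converging uniformly to $e^1$. Their surrogate estimation errors tend to $0$, and their robust errors eventually equal $q/Z$. Hence $f(t)\ge(q-1)/Z$ for every $t>0$. ∎

**Proof of Theorem 9.** Put $g=\mathcal R^*_{\tilde\ell,\rm cont}-\mathcal R^*_\gamma$. By Lemma 7 and (2), $g=\mathcal M_{\tilde\ell,\mathcal H}-\mathcal M_{\ell_\gamma,\mathcal H}$ and

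$$\mathcal R_{\ell_\gamma}(h)-\mathcal R^*_{\ell_\gamma,\mathcal H}\le\mathcal R_{\tilde\ell}(h)-\mathcal R^*_{\tilde\ell,\mathcal H}+g.$$

Theorem 6 gives $g\le(1-\frac1c)\mathcal R^*_\gamma$. The constant $e^j$ for a most frequent label $j$ gives $g\le1-\frac1c-\mathcal R^*_\gamma$. Eliminating $\mathcal R^*_\gamma$,

$$g\le\frac{(1-1/c)^2}{2-1/c}=\frac{(c-1)^2}{c(2c-1)}.$$

Optimality of the two constants follows from Theorem 8, by letting $\eta\to0$ in (i) and taking $k=c$ in (ii). When $k=c$, the distribution $\mathcal D_0$ has $g=(q-1)/Z$, which equals the last bound. ∎

**Proof of Theorem 10.** For the clipped loss, all but at most one of the coordinates of any $a\in U$ exceed $1$. Use the map (9) with $\alpha=1$, $r=\rho$ and $\beta=1$. Its loss for label $y$ is $0$ when $a_y\le1$, and at most $1$ otherwise. So (4) holds with $\kappa=1$. By (2), (10) and Lemma 7, $\mathcal R^*_{\tilde\ell,\mathcal H}=\mathcal R^*_{\ell_\gamma,\mathcal H}$. The claim follows from $\ell_\gamma\le\tilde\ell$. ∎
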